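\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ve}{\mathbf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Single-error correction in generalized diamond networks:\\ exact asymptotics for alphabets of size $2^m$\\ and the order of magnitude for all alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a single-error-correcting code for the generalized diamond network $\cN_s$ over an alphabet of size $q$ has at most $\frac{(1+\log_2q)\,q^{s+1}}{(q-1)(s+1)}$ codewords. For fixed $q$ and $s\to\infty$ this bound is asymptotically attained if and only if $q$ is a power of two. For all $s$ and $q$ the maximum code size is $q^s\min\{1,(\log_2q)/s\}$ up to absolute constant factors. The upper bound follows from a bipartite edge-isoperimetric inequality for Hamming graphs.

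\medskip
\noindent\textbf{Mathematics Subject Classification} 94B65, 05C35
\end{abstract}

\section{Introduction}\label{sec_intro}

If an adversary has access to only some of the edges of a network, then the cut-set bounds of \cite{RK} need not be attained, and the intermediate nodes may have to take part in the decoding \cite{BKR,BR}. The smallest example is the diamond network, which is the first member of a family $\cN_s$, called family~B in \cite{BKR}. In $\cN_s$ the source $S$ reaches the terminal $T$ along two routes,
$$
  S\xrightarrow{\ 1\text{ edge}\ }V_1\xrightarrow{\ 1\text{ edge}\ }T
  \qquad\text{and}\qquad
  S\xrightarrow{\ s+1\text{ edges}\ }V_2\xrightarrow{\ s\text{ edges}\ }T .
$$
Every edge carries one symbol from an alphabet of size $q$, and one of the $s+2$ symbols leaving $S$ may be corrupted. Let $\sigma(\cN_s,q)$ be the largest number of messages that can be sent without error, so that $\log_q\sigma(\cN_s,q)$ is the $1$-shot capacity.

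It is known that $\sigma(\cN_1,q)=q-1$ and $\sigma(\cN_s,q)<q^s$, see \cite{BKR,BR}. Kurz \cite{Kurz} studied fixed alphabets. He turned the design of the network code into a covering problem, computed values and bounds for small parameters, and asked for tighter bounds. Two of his lower bounds for $s=2$ were improved in \cite{HKKR}. For growing $s$ one has
\begin{equation}\label{eq_old}
  A_q(s+1,3)\le\sigma(\cN_s,q)\le A_q(s+2,3),
\end{equation}
see \cite{Kurz}, where $A_q(n,3)$ is the maximum size of a $q$-ary code of length $n$ and minimum distance at least $3$. In the lower bound the route through $V_1$ is not used, and in the upper bound the bottleneck at $V_2$ is ignored. The network effect is therefore measured by
$$
  \lambda(s,q):=\sigma(\cN_s,q)\cdot\frac{(q-1)(s+1)}{q^{s+1}} .
$$
For a fixed prime power $q$, Inequality~(\ref{eq_old}) gives $1-o(1)\le\lambda(s,q)\le q$. We show that the true value is logarithmic in $q$. Throughout, $\log$ denotes the logarithm to base $2$.

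\begin{theorem}\label{thm_main}
There are absolute constants $c,C>0$ such that the following statements hold.
\begin{enumerate}
\item[(a)] For all $s\ge1$ and $q\ge2$ we have $\lambda(s,q)\le1+\log q$.
\item[(b)] For fixed $q$ we have $\lim_{s\to\infty}\lambda(s,q)=1+\log q$ if and only if $q$ is a power of two.
\item[(c)] For every fixed $q\ge4$ we have $\liminf_{s\to\infty}\lambda(s,q)\ge\log q-C\sqrt{\log q\,\log\log q}$.
\item[(d)] For all $s\ge1$ and $q\ge2$ we have
$$
  c\,q^s\min\Big\{1,\frac{\log q}{s}\Big\}\le\sigma(\cN_s,q)\le4\,q^s\min\Big\{1,\frac{\log q}{s}\Big\}.
$$
\end{enumerate}
\end{theorem}

For packets of a fixed number of bits, part~(b) gives the capacity up to $o(1)$ bits as $s\to\infty$. Part~(d) gives the capacity of every member of the family, over every alphabet, up to a bounded number of bits. It also shows that a constant fraction of the cut-set bound $q^s$ can be reached exactly when $q$ is at least exponential in $s$, although $A_q(s+2,3)=q^s$ holds for all prime powers $q\ge s+1$. In particular, the value $\frac{q^s+q}{2}-1$, which was suggested in \cite{BKR} and shown not to hold in general in \cite{Kurz}, has the right order of magnitude only for $s=O(\log q)$.

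Section~\ref{sec_preliminaries} recalls the covering problem from \cite{Kurz}. In Section~\ref{sec_structure} we bound the number of error events that a single output of $V_2$ can serve, see Theorem~\ref{thm_iso}. This bound is attained by binary subcubes, whatever the alphabet size, which explains the special role of the powers of two. In Section~\ref{sec_lower} we construct codes whose error events split into such cubes. There we also prove $\sigma(\cN_s,2)=A_2(s+2,3)$ for all $s\not\equiv1\pmod4$. The upper bounds are derived in Section~\ref{sec_upper}, and Section~\ref{sec_conclusion} lists what remains open.

\section{Preliminaries}\label{sec_preliminaries}

Let $\cA$ be an alphabet of size $q\ge2$ and set $n:=s+1$. Two words are \emph{neighbors} if their Hamming distance is $1$. We write $d(X)$ for the minimum distance of a set $X$ of words and $\ve_i$ for the $i$th unit vector.

\begin{definition}
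The network $\cN_{s,s'}$ is obtained from $\cN_s=\cN_{s,s}$ by using $s'$ edges from $V_2$ to $T$. A code $C\subseteq\cA\times\cA^n$ together with maps $F_1\colon\cA\to\cA$ and $F_2\colon\cA^n\to\cA^{s'}$ is \emph{$1$-error correcting} if the sets
$$
  \big\{(F_1(a),F_2(y))\,:\,(a,y)\text{ has distance at most $1$ from }c\big\},\qquad c\in C,
$$
are pairwise disjoint. The maximum size of such a code is denoted by $\sigma(\cN_{s,s'},q)$.
\end{definition}

We regard the symbol sent to $V_1$ as a color of the word sent to $V_2$.

\begin{definition}
Let $\Omega=\cA_1\times\dots\times\cA_n$, where $\emptyset\ne\cA_i\subseteq\cA$. A \emph{colored code} in $\Omega$ is a set $X\subseteq\Omega$ with $d(X)\ge2$, together with a map $\chi$ from $X$ to a set of at most $q$ colors. A subset of $X$ is \emph{rainbow} if $\chi$ is injective on it. For $y\in\Omega$ let $\tau(y)$ be the set of neighbors of $y$ in $X$. A \emph{cover} is a family $\cB$ of rainbow sets such that every $\tau(y)$ with $|\tau(y)|\ge2$ is contained in a member of $\cB$.
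\end{definition}

The next lemma is a reformulation of the structure theorem in \cite[Section 3]{Kurz}. We include the short proof.

\begin{lemma}[Kurz]\label{lem_cover}
The number $\sigma(\cN_{s,s'},q)$ is the maximum size of a colored code $X$ that has a cover $\cB$ with $|X|+|\cB|\le q^{s'}$. The maximum is attained with $\Omega=\cA^n$.
\end{lemma}

\begin{proof}
Given $X$ and $\cB$, identify the colors with symbols and send $(\chi(x),x)$, where $x\in X$. Node $V_1$ forwards its input. Node $V_2$ first replaces any symbol outside $\cA_i$ by a symbol of $\cA_i$, and obtains a word $y\in\Omega$ at distance at most $1$ from $x$. If $y\in X$ or $|\tau(y)|=1$, then $V_2$ knows $x$ and names it. Otherwise it names a set $B\in\cB$ containing $\tau(y)$. In this case the error occurred on the way to $V_2$, so that $T$ knows $\chi(x)$ and finds $x$ in $B$.

Conversely, a $1$-error correcting code has minimum distance at least $3$. Hence it has the form $\{(\chi(x),x):x\in X\}$ for a colored code $X$ in $\cA^n$. For $z\in\cA^{s'}$ let $B_z$ consist of the words of $X$ at distance at most $1$ from a word in $F_2^{-1}(z)$. Two words of the same color in $B_z$ could be confused at $T$, so that $B_z$ is rainbow. If $z=F_2(x)$ with $x\in X$, then $B_z=\{x\}$, since for any other $x'\in B_z$ the adversary could change $\chi(x)$ to $\chi(x')$. This accounts for $|X|$ different values of $z$, and the remaining sets $B_z$ form a cover.
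\end{proof}

We need two results on classical codes. Kabatiansky and Panchenko \cite{KP} proved that
\begin{equation}\label{eq_KP}
  A_q(L,3)=(1+o(1))\,\frac{q^L}{(q-1)L}\qquad(L\to\infty)
\end{equation}
for every fixed prime power $q$. By Best and Brouwer \cite{BB} we have
\begin{equation}\label{eq_BB}
  A_2(N,3)\le\frac{2^N}{N+2}\ \text{ for even }N,\qquad A_2(N,3)\le\frac{2^N}{N+3}\ \text{ for }N\equiv1\ (\mathrm{mod}\ 4),
\end{equation}
where $N\ge3$.

\section{Structure of the output states of $V_2$}\label{sec_structure}

An output of $V_2$ stands for a set $Y$ of received words and a set $B$ of candidate codewords. Let $e(B,Y)$ be the number of \emph{edges} between them, i.e., of pairs of neighbors in $B\times Y$. We want to bound $e(B,Y)$ in terms of $b=|B|$ and $y=|Y|$.

In the binary cube the classical edge-isoperimetric inequality gives $\frac{b+y}{2}\log(b+y)$, see \cite{Harper}. This is not sufficient for us. First, it fails for general vertex sets over larger alphabets. Second, it is convex in $y$, while we only know the average size of the sets $Y$. We use instead
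$$
  \Phi(b,y):=\frac{b+y}{2}\,\log\frac{4by}{b+y}\qquad(b,y\ge1).
$$

\begin{lemma}\label{lem_phi}
The function $\Phi$ has the following properties.
\begin{enumerate}
\item[(i)] We have $\Phi(1,1)=1$, both partial derivatives are at least $1$, and $\Phi$ is strictly concave in $y$.
\item[(ii)] Let $b=\sum_ab_a$ and $y=\sum_ay_a$ with $b_a,y_a\ge1$. With $w_a=b_a+y_a$ and $w=b+y$ we have
$$
  \Phi(b,y)\ge\sum_a\Phi(b_a,y_a)+\frac12\sum_aw_a\log\frac{w}{w_a}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
We compute
\begin{equation}\label{eq_der}
  \frac{\partial\Phi}{\partial y}=\frac12\log(4b)+\frac1{2\ln2}\Big(\frac by-\ln\Big(1+\frac by\Big)\Big).
\end{equation}
The function $t-\ln(1+t)$ is positive and strictly increasing for $t>0$. Since $\Phi$ is symmetric, this gives (i).

For (ii) write $\Phi(b,y)=\frac w2\log w+\frac w2f(b/w)$, where $f(p)=\log(4p(1-p))$. Since $f$ is concave, we have $wf(b/w)\ge\sum_aw_af(b_a/w_a)$, and the claim follows.
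\end{proof}

\begin{theorem}\label{thm_iso}
Let $B,Y\subseteq\cA^n$ be disjoint non-empty sets with $d(B)\ge2$. Then we have $e(B,Y)\le\Phi(|B|,|Y|)$.
\end{theorem}

\begin{proof}
We use induction on $n$. For $a\in\cA$ let $B_a$ and $Y_a$ consist of the words of $B$ and $Y$, respectively, that end in $a$. Call $a$ \emph{mixed} if both sets are non-empty. Call an edge \emph{vertical} if its two words differ in the last coordinate. Every other edge joins $B_a$ to $Y_a$ for a mixed symbol $a$. Since $d(B)\ge2$, each word of $Y$ lies on at most one vertical edge.

If no symbol is mixed, which is always the case for $n=1$, then Lemma~\ref{lem_phi}(i) gives $e(B,Y)\le|Y|\le\Phi(|B|,|Y|)$.

Otherwise denote the mixed symbols by $1,\dots,k$, and let $R$ be the set of words in $B\cup Y$ whose last symbol is not mixed. We partition $B\cup Y$ into
$$
  P_1:=B_1\cup Y_1\cup R\qquad\text{and}\qquad P_a:=B_a\cup Y_a\quad(2\le a\le k).
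$$
Set $b_a=|B\cap P_a|$, $y_a=|Y\cap P_a|$, $w_a=|P_a|$, and $w=\sum_aw_a$.

Call a vertical edge \emph{special} if it has an end in $Y\cap R$ or if it joins $B\cap R$ to $Y_1$. A word of $Y\cap R$ lies on at most one edge of the first kind, and a word of $B\cap R$ lies on at most one edge of the second kind. So there are at most $|R|$ special edges. By the induction hypothesis and Lemma~\ref{lem_phi}(i), the number of edges that are special or not vertical is at most
\begin{equation}\label{eq_inner}
  |R|+\sum_{a=1}^k\Phi(|B_a|,|Y_a|)\le\sum_{a=1}^k\Phi(b_a,y_a).
\end{equation}

The remaining edges form vertex-disjoint stars with centers in $B$. Counting isolated words as stars of size $1$, we obtain a second partition of $B\cup Y$. Each star meets each $P_a$ at most once. Indeed, its words have different last symbols, none of its leaves lies in $R$, and if its center lies in $R$, then no leaf lies in $Y_1$.

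Choose a word of $B\cup Y$ uniformly at random. The entropy of its part $P_a$ does not increase when we condition on its star. If $r_1,r_2,\dots$ are the sizes of the stars, this means
$$
  \sum_jr_j\log r_j\le\sum_aw_a\log\frac w{w_a}.
$$
Since $r-1\le\frac r2\log r$ for all positive integers $r$, the stars have at most $\frac12\sum_aw_a\log(w/w_a)$ edges in total. Adding (\ref{eq_inner}) and applying Lemma~\ref{lem_phi}(ii) completes the proof.
\end{proof}

\begin{example}\label{ex_cube}
Restrict $m+1$ coordinates to two symbols each and fix all other coordinates. The two parity classes $B$ and $Y$ of this cube have size $2^m$, and $e(B,Y)=(m+1)2^m=\Phi(2^m,2^m)$. For $q=2^m$ the size of $B$ is the number of colors, and the size of $Y$ is the average number of inputs per output of $V_2$.
\end{example}

\section{Constructions and exact values}\label{sec_lower}

The computations in \cite{Kurz} show that $\sigma(\cN_s,2)=A_2(s+2,3)$ for $s\le13$, except for $s\in\{1,5,13\}$. The following theorem extends this to three of the four residue classes of $s$.

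\begin{theorem}\label{thm_binary}
If $s\not\equiv1\pmod4$, then $\sigma(\cN_s,2)=A_2(s+2,3)$.
\end{theorem}

\begin{proof}
View an optimal binary code of length $s+2$ and minimum distance at least $3$ as a colored code $X$. Words of $X$ at distance $2$ have different colors, so that the pairs at distance $2$ form a cover $\cB$. The words of $X$ at distance $2$ from a given $x\in X$ all have the same color. Hence they differ from $x$ in disjoint pairs of coordinates, and
$$
  |X|+|\cB|\le|X|\big(1+\tfrac12\lfloor n/2\rfloor\big).
$$
The right-hand side equals $|X|(s+4)/4$ for even $s$ and $|X|(s+5)/4$ for odd $s$. By (\ref{eq_BB}) it is at most $2^s$. Now apply Lemma~\ref{lem_cover} and (\ref{eq_old}).
\end{proof}

\subsection{Prime power alphabets}

We split the coordinates into blocks and let an outer code act on the block sums. This is a standard form of concatenation, cf.\ \cite{KP,Phelps}. Node $V_2$ can then find the corrupted block, and the color determines the position inside the block. For $1\le d\le q$ set
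$$
  \kappa(d):=\begin{cases}
    0&\text{if }d=1,\\
    1/q&\text{if }d=2,\\
    (q-1)/q&\text{if }q=2^{d-1},\\
    q-1&\text{otherwise.}
  \end{cases}
$$

\begin{lemma}\label{lem_blocks}
Let $q$ be a prime power and $n=d_1+\dots+d_L$ with $1\le d_j\le q$. Then
$$
  \sigma(\cN_{s,s'},q)\ge q^{n-L}\cdot\min\bigg\{A_q(L,3),\ \bigg\lfloor\frac{q^{s'-n+L}}{1+\sum_j\kappa(d_j)}\bigg\rfloor\bigg\}.
$$
\end{lemma}

\begin{proof}
Let $\cA=\F_q$ and index the coordinates by the pairs $(j,i)$ with $1\le i\le d_j$. Choose $D\subseteq\F_q^L$ with $d(D)\ge3$ whose size is the stated minimum. For each $j$ choose distinct elements $\beta_{j,1},\dots,\beta_{j,d_j}\in\F_q$. If $q=2^{d_j-1}$, then let these be $0$ and a basis of $\F_q$ over $\F_2$. Set
$$
  X:=\Big\{x\in\F_q^n:\Big(\sum_ix_{j,i}\Big)_{1\le j\le L}\in D\Big\},\qquad\chi(x):=\sum_{j,i}\beta_{j,i}x_{j,i}.
$$
Then $d(X)\ge2$ and $|X|=q^{n-L}|D|$. If $\tau(y)\ne\emptyset$, then the vector of block sums of $y$ is a neighbor of a unique word of $D$. So there are a unique block $j$ and a unique $\delta\ne0$ with
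$$
  \tau(y)=\{y-\delta\ve_{j,i}:1\le i\le d_j\}.
$$
This set is rainbow. By Lemma~\ref{lem_cover} it suffices to cover the sets $\tau(y)$ of size at least $2$ that belong to block $j$ by $\kappa(d_j)|X|$ rainbow sets.

For $d_j=1$ there is nothing to do. In general, exactly $(q-1)|X|$ words $y$ belong to block $j$, and we may take the sets $\tau(y)$ themselves. For $d_j=2$ we take the $|X|/q$ cosets of $\F_q\cdot(\ve_{j,1}-\ve_{j,2})$ in $X$. For $q=2^{d_j-1}$ and $\delta\ne0$ consider the group
$$
  U_\delta:=\Big\{\delta\sum_{i\in J}\ve_{j,i}\,:\,J\subseteq\{1,\dots,d_j\},\ |J|\text{ even}\Big\}.
$$
It has order $q$, it leaves $X$ invariant, and $\chi$ is injective on it by the choice of the $\beta_{j,i}$. Thus $X$ splits into $|X|/q$ rainbow cosets of $U_\delta$. Each $\tau(y)$ with block $j$ and value $\delta$ lies in one of them, and there are $q-1$ values of $\delta$.
\end{proof}

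\begin{theorem}\label{thm_two}
For fixed $q=2^m$ we have $\liminf_{s\to\infty}\lambda(s,q)\ge m+1$.
\end{theorem}

\begin{proof}
Use $\lfloor n/(m+1)\rfloor$ blocks of size $m+1$ and at most $m$ blocks of size $1$, so that $L=n/(m+1)+O(1)$. Lemma~\ref{lem_blocks} and (\ref{eq_KP}) give
$$
  \sigma(\cN_s,q)\ge q^{n-L}\min\Big\{A_q(L,3),\Big\lfloor\frac{q^L}{q+(q-1)L}\Big\rfloor\Big\}=(1+o(1))\,\frac{(m+1)q^n}{(q-1)n}.
$$
\end{proof}

\begin{example}
For $q=4$ and $s=14$ we use five blocks of size $3$. From $A_4(5,3)=64$ we obtain $\sigma(\cN_{14},4)\ge53\cdot4^{10}$. Theorem~\ref{thm_main}(a) gives $\sigma(\cN_{14},4)<69\cdot4^{10}$, while the lower bound in (\ref{eq_old}) is smaller than $23\cdot4^{10}$.
\end{example}

\subsection{Arbitrary alphabets}

The cubes above rely on characteristic $2$. However, a cube remains a cube, of smaller dimension, when some symbols are forbidden. So we embed the alphabet into a binary vector space. In this subsection let $m:=\lceil\log q\rceil$ and $Q:=2^m$, so that $q\le Q\le2(q-1)$.

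Let $E$ be a finite field of characteristic $2$. Let $K\subseteq F\subseteq E$ be $\F_2$-subspaces with $|F|=Q$ and $|K|\le q$, and let $\pi\colon E\to K$ be a linear projection. Given sets $\cA_1,\dots,\cA_d\subseteq F$ and distinct $\alpha_1,\dots,\alpha_d\in E$, we set $\Omega:=\prod_i\cA_i$ and $G:=F\times(E/K)$. For $x\in F^d$ let
$$
  h(x):=\Big(\sum_ix_i,\ \sum_i\alpha_ix_i+K\Big)\in G,\qquad\chi(x):=\pi\Big(\sum_i\alpha_ix_i\Big)\in K,
$$
and for $g\in G$ let $X_g:=\{x\in\Omega:h(x)=g\}$. For $y\in\Omega$ and $g\in G$ write $h(y)-g=(\delta,v+K)$ and define
$$
  I(y,g):=\{i\,:\,y_i+\delta\in\cA_i,\ \alpha_i\delta\in v+K\}\quad\text{if }\delta\ne0,
$$
and $I(y,g):=\emptyset$ if $\delta=0$. We call $(y,g)$ \emph{regular} if $\sum_{i\in J}\alpha_i\ne0$ for every non-empty $J\subseteq I(y,g)$ of even size.

\begin{lemma}\label{lem_cubes}
We have $d(X_g)\ge2$. The neighbors of $y$ in $X_g$ are the words $y+\delta\ve_i$ with $i\in I:=I(y,g)$, and they have different colors.

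Suppose that $(y,g)$ is regular and $i\in I$, and let $U:=\{\delta\sum_{j\in J}\ve_j:J\subseteq I,\ |J|\text{ even}\}$. Then the \emph{cube} $y+\delta\ve_i+U$ is a rainbow subset of $X_g$ of size $2^{|I|-1}$. Every $y'\in y+U$ lies in $\Omega$, satisfies $h(y')=h(y)$ and $I(y',g)=I$, and has all of its neighbors from $X_g$ in this cube.
\end{lemma}

\begin{proof}
The first component of $h$ shows that $d(X_g)\ge2$ and that a neighbor of $y$ in $X_g$ has the form $y+\delta\ve_i$. The second component and the condition $y_i+\delta\in\cA_i$ give the set $I$.

For $J\subseteq I$ of even size we have $\delta\sum_{j\in J}\alpha_j\in K$. So the word $u=\delta\sum_{j\in J}\ve_j$ satisfies $h(u)=0$ and $\chi(u)=\delta\sum_{j\in J}\alpha_j$. This color is non-zero for $|J|=2$. In the regular case it is non-zero for all $J\ne\emptyset$. Finally, for $j\in I$ both $y_j$ and $y_j+\delta$ lie in $\cA_j$, so that adding $u$ preserves membership in $\Omega$ and the set $I$.
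\end{proof}

We first prove the bound that holds for all parameters. Two coordinates are restricted to $K$, which allows us to shift colors and thereby to merge many cubes into one rainbow set.

\begin{theorem}\label{thm_uniform}
There is an absolute constant $c>0$ such that $\sigma(\cN_s,q)\ge c\,q^s\min\{1,(\log q)/s\}$ for all $s\ge1$ and $q\ge2$.
\end{theorem}

\begin{proof}
We use the above setting with $d=n$.

If $m<40$, take $K=\{0\}$, sets $\cA_i$ of size $q$, and $E$ minimal with $|E|\ge\max\{Q,n\}$. There is only one color, so that $|\tau(y)|\le1$ for all $y$ and the empty family is a cover. The largest $X_g$ has size between $q^n/(Q|E|)$ and $q^s$. Since $q$ is bounded, this proves the claim in this case.

Now let $m\ge40$ and $k:=|K|=Q/8$, so that $q/8\le k\le q/4$. Let $E$ be minimal with $|E|\ge\max\{Q,20nk/m\}$. In particular $|E|\ge n$. Set $\cA_1=\cA_2=K$, $\alpha_1=0$, and $\alpha_2=1$, and let $\cA_3,\dots,\cA_n$ be arbitrary $q$-subsets of $F$. Choose distinct $\alpha_3,\dots,\alpha_n\in E\setminus\{0,1\}$ uniformly at random and, independently, a uniform $g\in G$. Set $X:=X_g$ and
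$$
  z:=\frac1{|\Omega|}\sum_{y\,:\,(y,g)\text{ not regular}}|I(y,g)|^2 .
$$

\emph{Step 1: $X$ has a cover of size at most $(1+z)|\Omega|/k$.}
For $w\in K$, adding the word $t_w:=(w,w,0,\dots,0)$ preserves $\Omega$, $h$, and $I(\cdot,g)$, and it shifts colors by $w$.

Consider the regular words with given $\delta$ and given $I\ne\emptyset$. Let $U$ be as in Lemma~\ref{lem_cubes}, let $K'$ be a complement of $\chi(U)$ in $K$, and set $U':=U+\{t_w:w\in K'\}$. Then $\chi$ maps $U'$ bijectively onto $K$. Our words split into cosets $y+U'$ of size $k$. For $i\in I$ the rainbow set $y+\delta\ve_i+U'\subseteq X$ contains $\tau(y')$ for all $y'\in y+U'$. So at most $|\Omega|/k$ sets are needed for all regular words.

The other words split into orbits $\{y+t_w:w\in K\}$ of size $k$. Within an orbit, the color set of $\tau(y+t_w)$ meets fewer than $|I(y,g)|^2$ of the other color sets. By greedy coloring, $|I(y,g)|^2$ rainbow sets suffice for the orbit. This requires at most $z|\Omega|/k$ further sets.

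\emph{Step 2: $\Ex z\le1/2560$.}
Fix $y$ and $g$ with $\delta\ne0$ and let $I':=\{i\ge3:\alpha_i\delta\in v+K\}$, so that $I(y,g)\subseteq I'\cup\{1,2\}$. Given $I'$, the $\alpha_i$ with $i\in I'$ are uniformly random distinct elements of a set of size at least $k-2$. A non-empty even subset of $I'\cup\{1,2\}$ whose $\alpha_i$ have sum $0$ must meet $I'$. If $|I'|\le k/2-1$, then each subset that meets $I'$ has sum $0$ with probability at most $1/(k-1-|I'|)\le2/k$. Hence, given $I'$, the pair $(y,g)$ fails to be regular with probability at most $2^{|I'|+3}/k$. For larger $|I'|$ this bound is trivial.

Any $j$ given indices lie in $I'$ with probability at most $p^j$, where $p:=k/(|E|-2)\le2k/|E|$. Writing $4^{|I'|}=\sum_{J\subseteq I'}3^{|J|}$ we obtain
$$
  \Ex\,4^{|I'|}\le(1+3p)^n\le\exp(0.3\,m)\le2^{m/2}.
$$
Since $(j+2)^2\le5\cdot2^j$ for all integers $j\ge0$, we conclude $\Ex z\le40\cdot2^{m/2}/k=320\cdot2^{-m/2}\le1/2560$.

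\emph{Step 3: Choice of the code.}
Set $\theta:=\min\{1,m/n\}$. From $|G|=8|E|$ and $|E|\le40k/\theta$ we get
$$
  M:=\Ex|X|=\frac{|\Omega|}{|G|}\ge\frac{\theta|\Omega|}{320\,k}.
$$
We always have $|X|\le|\Omega|/k$, since $d(X)\ge2$. Regular words have at most $m$ neighbors in $X$, so that $|X|\,n(k-1)\le\sum_y|\tau(y)|\le(m+z)|\Omega|$. These two bounds give
$$
  |X|\le2(1+z)\,\theta|\Omega|/k\le640(1+z)M .
$$
By Step~2 there is an outcome with $|X|/M-1280z\ge1/2$. It satisfies $1280z\le640(1+z)$, i.e., $z\le1$. Since $|\Omega|/k=kq^{s-1}$, Step~1 gives a cover $\cB$ with $|X|+|\cB|\le3kq^{s-1}\le q^s$. Moreover, $|X|\ge M/2\ge\theta q^s/5120$. Now apply Lemma~\ref{lem_cover}.
\end{proof}

The constant $c$ obtained in this way is very small, and we have not tried to optimize it. For large fixed $q$ and $s\to\infty$ almost nothing needs to be lost.

\begin{theorem}\label{thm_general}
There is an absolute constant $C$ such that for every fixed $q\ge4$ we have
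$$\liminf_{s\to\infty}\lambda(s,q)\ge\log q-C\sqrt{\log q\,\log\log q}.$$
\end{theorem}

\begin{proof}
By enlarging $C$ we may assume that $m$ exceeds any given absolute constant. All $o(\cdot)$ terms refer to $n\to\infty$ with $q$ fixed.

\emph{Step 1: One block.}
Let $E=F=\F_Q$ and let $K$ be a hyperplane. Then $|K|=Q/2<q$ and $|G|=2Q$. Set
$$
  \lambda_0:=m-4\sqrt{m\ln m}\qquad\text{and}\qquad d:=\Big\lfloor\frac{2\lambda_0(Q-1)}{q-1}\Big\rfloor\le4m.
$$
Call $(y,g)$ \emph{good} if it is regular and $|I(y,g)|\le m-3\log m$, and \emph{bad} otherwise. The cube of a good pair has fewer than $q/m^3$ elements.

Choose $q$-subsets $\cA_i\subseteq F$ and elements $\alpha_i\in F$ independently and uniformly, and then choose $(y,g)\in\Omega\times G$ uniformly. Given $h(y)-g$ with $\delta\ne0$, each index lies in $I=I(y,g)$ independently with probability $\frac{q-1}{2(Q-1)}$. So $|I|$ has mean at most $\lambda_0$, and Hoeffding's inequality \cite{Hoeffding} gives
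$$
  \Pr\big(|I|>m-3\log m\big)\le\exp\big(-2(3\sqrt{m\ln m})^2/d\big)\le m^{-3}.
$$
Given also $I$, each sum $\delta\sum_{i\in J}\alpha_i$ over a non-empty even subset $J\subseteq I$ is uniform on $K$. Hence regularity fails with probability at most $2^{|I|}/Q$. Altogether, $(y,g)$ is bad with probability at most $2m^{-3}$.

The $\alpha_i$ are distinct with probability at least $1-d^2/Q>1/2$. By Markov's inequality we can therefore fix the $\cA_i$ and distinct $\alpha_i$ such that at most a fraction $4m^{-3}$ of all pairs is bad.

\emph{Step 2: Concatenation.}
Split the $n$ coordinates into $\lfloor n/d\rfloor$ \emph{long} blocks, each identified with $\Omega$, and fewer than $d$ blocks of size $1$. On the latter let $h$ be an injection $\cA\to G$ and let $\chi=0$. The number of blocks is $L=n/d+O(1)$. Applying $h$ to all blocks gives a map $H\colon\cA^n\to G^L$. Changing one symbol changes exactly one component of $H$.

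Since $|G|$ is a prime power, (\ref{eq_KP}) yields, for large $L$, a code in $G^L$ with minimum distance at least $3$ and size $\lfloor|G|^{L-1}/L\rfloor$. Its density $\mu$ satisfies
$$
  \mu\le\frac1{L|G|}\qquad\text{and}\qquad\mu=(1+o(1))\frac{d}{2Qn}.
$$
Let $D$ be a uniformly random translate of this code and set $X:=H^{-1}(D)$. We color a word by the sum of the colors of its blocks. Then $d(X)\ge2$ and $\Ex|X|=\mu q^n$.

If $|\tau(y)|\ge2$, then $H(y)$ is a neighbor of a unique $u\in D$, and they differ in a long block $j$. The set $\tau(y)$ lies in the fiber $H^{-1}(u)$. It is described by Lemma~\ref{lem_cubes}, applied to the $j$th block of $y$ and to $g=u_j$. We call $y$ good or bad according to this pair. By Step~1 the number $N$ of bad words satisfies
$$
  \Ex N\le L\cdot q^n|G|\cdot4m^{-3}\cdot\mu\le4q^n/m^3 .
$$
Fix a translate with
$$
  \frac{|X|}{\mu q^n}-\frac{m^2N}{q^n}\ge1-\frac4m .
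$$
From $|\tau(y)|\le d$ we get $|X|\le dq^n/((q-1)n)\le5\mu q^n$ for large $n$. Consequently,
\begin{equation}\label{eq_XN}
  |X|\ge(1-4/m)\,\mu q^n\qquad\text{and}\qquad N\le5q^n/m^2 .
\end{equation}

We form a list of rainbow sets, called \emph{atoms}. It contains $\tau(y)$ for every bad word $y$, and the cube of Lemma~\ref{lem_cubes} for every coset $y+U$ of good words. The atoms form a cover, and each of them lies in one fiber of $H$. Let $N_b$ be the number of atoms of size $b$. A cube of size $b<q/m^3$ belongs to $b$ good words, and $b\lfloor q/b\rfloor\ge q-b$. The atom of a bad word has size at most $d\le4m$. So (\ref{eq_XN}) gives
\begin{equation}\label{eq_weight}
  \sum_b\frac{N_b}{\lfloor q/b\rfloor}\le\frac{q^n}{q-q/m^3}+\frac{5q^n}{m^2}\cdot\frac{8m}{q}\le\Big(1+\frac{41}m\Big)q^s .
\end{equation}

\emph{Step 3: Merging atoms.}
Set $\rho:=1-42/m$. Independently for each $u\in D$, keep the fiber $H^{-1}(u)$ with probability $\rho$, and recolor it by a uniformly random injection $K\to\cA$. The surviving atoms form a cover of the resulting colored code $X'$. We have $\Ex|X'|=\rho|X|$. For a $b$-subset $\Gamma\subseteq\cA$, the number $N_\Gamma$ of surviving atoms with color set $\Gamma$ has mean $\rho N_b/\binom qb$.

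A fiber contains at most $q^{n-L}$ words and at most $nq^{n-L+1}$ atoms. The total numbers of words and of atoms are at most $q^n$. So $|X'|$ and all $N_\Gamma$ have variance at most $nq^{2n-L+1}$. The number of sets $\Gamma$ is bounded. By Chebyshev's inequality there is an outcome in which all these quantities are within $o(q^n/n)$ of their means.

Consider all tuples of $\lfloor q/b\rfloor$ pairwise disjoint $b$-subsets of $\cA$. By symmetry, every $b$-subset occurs in the same number of them. Repeating each tuple equally often, we obtain a list of $\rho N_b/\lfloor q/b\rfloor+o(q^n)$ tuples in which every $b$-subset $\Gamma$ occurs at least $N_\Gamma$ times. Assign the surviving atoms of size $b$ to different occurrences of their color sets, and unite the atoms assigned to the same tuple. The unions are rainbow. By (\ref{eq_weight}) we obtain a cover $\cB$ of $X'$ with
$$
  |\cB|\le\rho\,(1+41/m)\,q^s+o(q^s)\le(1-1/m+o(1))\,q^s .
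$$
Since $|X'|=o(q^s)$, Lemma~\ref{lem_cover} applies for large $n$. With (\ref{eq_XN}) we conclude
$$
  \liminf_{s\to\infty}\lambda(s,q)\ge\Big(1-\frac{46}m\Big)\frac{d(q-1)}{2Q}\ge\lambda_0-48,
$$
which proves the theorem.
\end{proof}

\section{Upper bounds for the code sizes}\label{sec_upper}

Each codeword has $(q-1)n$ neighbors, and each of these error events has to be served by an output of $V_2$. Theorem~\ref{thm_iso} limits how many of them can share an output.

\begin{theorem}\label{thm_upper}
For all $s\ge1$ and $q\ge2$ we have $\lambda(s,q)\le1+\log q$. If $q$ is not a power of two, then there is an $\varepsilon_q>0$ such that $\lambda(s,q)\le1+\log q-\varepsilon_q$ for all $s$.
\end{theorem}

\begin{proof}
Let $X\subseteq\cA^n$ and $\cB$ attain the maximum in Lemma~\ref{lem_cover}. List the members of $\cB$ and the singletons of $X$ as $B_1,\dots,B_{q^s}$, adding empty sets if necessary. Assign each word $y$ with $\tau(y)\ne\emptyset$ to one index $j$ with $\tau(y)\subseteq B_j$, and let $Y_j$ be the set of words assigned to $j$. Then $Y_j\cap X=\emptyset$ and
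$$
  |B_j|\le q,\qquad\sum_j|Y_j|\le q^{s+1},\qquad\sum_je(B_j,Y_j)=(q-1)n|X| .
$$
By (\ref{eq_der}), the tangent to $\Phi(q,\cdot)$ at the point $q$ is
$$
  \ell(y)=q\log(2q)+\Big(\frac{\log(2q)}2+\frac1{2\ln2}\Big)(y-q).
$$
We have $\ell(0)>0$, since $\log(2q)\ge2>1/\ln2$. If $Y_j\ne\emptyset$, then Theorem~\ref{thm_iso} and Lemma~\ref{lem_phi}(i) give $e(B_j,Y_j)\le\Phi(q,|Y_j|)\le\ell(|Y_j|)$. Since $\ell$ is affine and increasing, we obtain
$$
  (q-1)n|X|\le\sum_j\ell(|Y_j|)\le q^s\ell(q)=q^{s+1}\log(2q),
$$
which is the first statement.

For the second statement it suffices to bound $\ell(|Y_j|)-e(B_j,Y_j)$ from below by a positive number depending only on $q$. For $Y_j=\emptyset$ this difference is $\ell(0)$. For $|Y_j|\notin\{0,q\}$ it is at least the minimum of $\ell(y)-\Phi(q,y)$ over $y=q\pm1$, which is positive by strict concavity. For $|Y_j|=q$ it is at least the fractional part of $q\log(2q)$, since $e(B_j,Y_j)$ is an integer. This fractional part is positive, since $\log q$ is irrational.
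\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Parts (a) and (b) follow from Theorems~\ref{thm_two} and~\ref{thm_upper}, and part (c) is Theorem~\ref{thm_general}. The lower bound in (d) is Theorem~\ref{thm_uniform}. The upper bound in (d) follows from $\sigma(\cN_s,q)\le q^s$, part (a), and $\frac q{q-1}(1+\log q)\le4\log q$.
\end{proof}

\subsection{Fewer outgoing edges}

The networks $\cN_{s,s'}$ with $s'<s$ occur in \cite{Kurz} and belong to the family introduced in \cite[Section 4]{HKKR}. For them the logarithm disappears. Over prime power alphabets, counting pairs of codewords at distance $2$, as in \cite[Section 5]{Kurz}, already gives the right asymptotics.

\begin{theorem}\label{thm_fewer}
For a fixed prime power $q$, a fixed integer $r\ge1$, and $s\to\infty$ we have
$$
  \sigma(\cN_{s,s-r},q)=\Big(1+\frac{q-1}{q^r}+o(1)\Big)\frac{q^{s+1}}{(q-1)(s+1)}.
$$
\end{theorem}

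\begin{proof}
Set $\gamma:=(q-1)/q^r<1$, and let $X\subseteq\cA^n$ and $\cB$ attain the maximum in Lemma~\ref{lem_cover}. Two words of $X$ at distance $2$ have exactly two common neighbors, and hence lie in a common member of $\cB$. Thus
$$
  (q-1)n|X|=\sum_y|\tau(y)|\le q^n+\sum_y\binom{|\tau(y)|}2\le q^n+q(q-1)|\cB|\le(1+\gamma)q^n .
$$
For the lower bound apply Lemma~\ref{lem_blocks} with $\lfloor\gamma n/(1+\gamma)\rfloor$ blocks of size $2$ and all other blocks of size $1$. Then $L=n/(1+\gamma)+O(1)$ and $\sum_j\kappa(d_j)=\gamma L/q+O(1)$. Using (\ref{eq_KP}), both terms in the minimum equal $(1+o(1))q^L/((q-1)L)$.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

We have determined the maximum code size for $\cN_s$ asymptotically for every fixed alphabet of size $2^m$, and up to absolute constant factors for all $s$ and $q$. For a fixed prime power $q$ and large $s$, the route through $V_1$ multiplies the code size by a factor of order $\log q$. Without the bottleneck at $V_2$ this factor would tend to $q$. Table~\ref{table_summary} collects the results for fixed alphabets.

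\begin{table}[htp]
\begin{center}
\begin{tabular}{lll}
\hline
$q$ & lower bound for $\liminf_s\lambda(s,q)$ & upper bound for $\limsup_s\lambda(s,q)$\\
\hline
$2^m$ & $m+1$ & $m+1$\\
$3$ & $11/5$ & $7/3$\\
other & $\log q-C\sqrt{\log q\log\log q}$ & $1+\log q-\varepsilon_q$\\
\hline
\end{tabular}
\caption{The normalized code size for fixed $q$ and $s\to\infty$.}
\label{table_summary}
\end{center}
\end{table}

The ternary entries are obtained as follows. For the lower bound apply Lemma~\ref{lem_blocks} and (\ref{eq_KP}) with $L/5+O(1)$ blocks of size $3$ and all other blocks of size $2$, so that $\sum_j\kappa(d_j)=2L/3+O(1)$. For the upper bound note that a word $y$ with $|\tau(y)|=3$ is the coordinatewise majority of $\tau(y)$, and that $\tau(y)\in\cB$. So there are at most $3^s$ such words, and $\sum_y|\tau(y)|\le2\cdot3^{s+1}+3^s$.

If $q$ is not a power of two, then we do not know whether $\lambda(s,q)$ converges as $s\to\infty$. We also do not know whether the error term in Theorem~\ref{thm_main}(c) can be replaced by a constant. A further open problem is the leading constant in Theorem~\ref{thm_main}(d) when $s$ is proportional to $\log q$.

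\end{document}
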